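# BEYOND 4/3: APPROXIMATION ALGORITHMS FOR DIVERSITY-AWARE K-NEAREST NEIGHBOR SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diversity-aware K-nearest neighbor search (DKNNS) asks for K objects that are close to a query and far from each other, with a parameter $\lambda\in[0,1/2]$ weighing the two goals. The best known algorithm is a $(4/3+\epsilon)$-approximate linear scan, and $4/3$ is optimal for general metrics unless P = NP. We show that this barrier does not hold in Euclidean space. Changing the scan order yields a deterministic $1.269$-approximation for every dimension and every K, in the same asymptotic time. We also prove that a Euclidean $7/6$-approximation is NP-hard. For general metrics, we determine the optimal ratio for each λ, namely $1+\lambda/(3(1-\lambda))$, and come within ε of it using $O(\log(1/\epsilon))$ scans instead of $O(1/\epsilon)$. Finally, we avoid scanning the database. On shortcut-reachable graphs, we improve the ratio $2+\epsilon$ to $4/3+\epsilon$, with a query time that depends on the degree but not otherwise on the database size. On Euclidean data, a polynomial-size index attains $1.269$ with a query time logarithmic in the database size.

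## 1 INTRODUCTION

Nearest neighbor search (NNS) is the retrieval step of many recommendation, image search, and retrieval-augmented generation systems. It ranks each object separately, so its K results may be near-copies of each other. A standard remedy is to reward the smallest pairwise distance in the result (Ravi et al., 1994).

One line of work diversifies a retrieved candidate list (Carbonell & Goldstein, 1998; Matsui, 2025), without guarantees relative to the best subset of the whole database. Another builds diversity into the index (Abbar et al., 2013; Anand et al., 2025; Chen et al., 2026) and bounds the search radius and the diversity separately.

The closest work is Anonymous (2027), which defines DKNNS through a single objective. Its threshold-greedy scan (TGS) is $(4/3+\epsilon)$-approximate, and its reduction from CLIQUE excludes ratios below $4/3$ at $\lambda=1/2$. Its multi-threshold graph search (MTGS) is $(2+\epsilon)$-approximate. Two gaps remain. First, that reduction uses a non-Euclidean metric. For Euclidean data, the main setting of vector search, only the NP-hardness of exact optimization is shown. Second, both guarantees require visiting every object for every query.

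**Our Contributions** Define

$$\kappa=\frac{1-\sqrt{1-1/\sqrt2}}{1+1/\sqrt2}=0.26876\ldots,\qquad \rho(\lambda)=1+\frac{\lambda}{3(1-\lambda)},\qquad \rho_E(\lambda)=1+\frac{\kappa_\lambda\,\lambda}{1-\lambda},$$

where $\kappa_\lambda=\kappa$ for $\lambda\ge0.3$ and $\kappa_\lambda=3/11$ otherwise. Then $\rho_E(\lambda)<\rho(\lambda)$ for all $\lambda>0$, and $\rho_E(\lambda)\le1+\kappa<1.269$.

Our main result, Theorem 3.5, is a $(\rho_E(\lambda)+\epsilon)$-approximation in $\mathbb R^m$. It needs a new algorithm, since the worst-case Euclidean ratio of TGS exceeds $1.292$ with any choice of thresholds. The table lists all our results for a database of n objects.

| Setting | Anonymous (2027) | This paper |
|---|---|---|
| Euclidean, algorithm | $4/3+\epsilon$ | $\mathbf{1.269}$ |
| Euclidean, hardness | exact optimization | $1+\frac{\lambda}{6(1-\lambda)}$, i.e., $7/6$ at $\lambda=1/2$ |
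| Euclidean, index | none | $1.269$ in $O(m\log n+K)$ query time |
| Metric, algorithm | $4/3+\epsilon$, $O(1/\epsilon)$ scans | $\rho(\lambda)$; or $\rho(\lambda)+\epsilon$, $O(\log(2/\epsilon))$ scans |
| Metric, hardness | below $4/3$ at $\lambda=1/2$ | below $\rho(\lambda)$ for every $\lambda>0$ |
| Graph index | $2+\epsilon$, full traversal | $\rho(\lambda)+\epsilon$, time bounded in terms of the degree |

The metric bounds match. We do not close the Euclidean gap between $7/6$ and $1.269$.

## 2 PROBLEM FORMULATION

Let D be a set of n distinct objects in a metric space $(X,d)$, and let Δ be its diameter. For a query $q\in X$ and a set $S\subseteq D$ of size $K\ge2$, put

$$\mathrm{dist}(q,S)=\frac1K\sum_{x\in S}d(q,x),\qquad \mathrm{div}(S)=\min_{x\ne y\in S}d(x,y).$$

**Definition 1** (DKNNS; Anonymous, 2027). Given D, q, $2\le K\le n$, and $\lambda\in[0,1/2]$, find a size-K set $S\subseteq D$ that minimizes

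$$f(S)=(1-\lambda)\,\mathrm{dist}(q,S)-\lambda\,\mathrm{div}(S)+\Delta.$$

Fix an optimal set $S^*$. Write $f^*=f(S^*)$, $r^*=\mathrm{dist}(q,S^*)$, $\delta^*=\mathrm{div}(S^*)$, and $g^*=\Delta-\delta^*$. A size-K set S is a C-approximation if $f(S)\le Cf^*$.

As in TGS, Δ is known before the query. Our upper bounds remain valid if Δ is replaced, in both the objective and the algorithm, by any upper bound on the diameter. We count operations on real numbers, and a distance evaluation costs $O(1)$ in a general metric and $O(m)$ in $\mathbb R^m$. Throughout, $0<\epsilon<1$ and $\eta=1/\lceil3/\epsilon\rceil$.

We use two lower bounds on the optimum.

**Lemma 2.1.** *(a) In every metric space, $f^*\ge\frac32(1-\lambda)\delta^*+g^*\ge\frac34\Delta$.*

*(b) In $\mathbb R^m$, a ball of radius $(1-\eta)\delta^*/\sqrt2$ contains at most $1/\eta$ objects of $S^*$. If $K\ge\eta^{-2}$, then*

$$f^*\ge(1-\lambda)(1+1/\sqrt2)\,\delta^*+g^*-2\eta\Delta.$$

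Next, we state the hardness results.

**Theorem 2.2.** *For each fixed $\lambda\in(0,1/2]$, it is NP-hard to approximate metric DKNNS within any factor smaller than $\rho(\lambda)$.*

**Theorem 2.3.** *For each fixed $\lambda\in(0,1/2]$, it is NP-hard to approximate Euclidean DKNNS within $1+\frac{\lambda}{6(1-\lambda)}$ when the dimension is part of the input.*

Theorem 2.2 evaluates the gadget of Anonymous (2027) at general λ. Theorem 2.3 embeds subdivided graphs as integer vectors. The proofs are in Appendices C.1–C.3.

## 3 LINEAR SCAN-BASED ALGORITHMS FOR DKNNS

**Scanning in an Arbitrary Order** Let $\prec$ be a total order on D, and let $\theta\ge0$. The procedure $\mathrm{Scan}(\prec,\theta)$ repeatedly selects the first remaining object p, and then removes p and all objects at distance less than θ from p. It stops after K selections or when nothing remains.

Call $(\prec,\theta)$ *safe* if, for every $p\in D$, the set

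$$\{u\in S^*:\ u\succeq p,\ \text{and } u=p\text{ or }d(u,p)<\theta\}$$

has at most one element. The next lemma extends the counting argument behind TGS.

**Lemma 3.1.** *Let $S^*=\{s_1\prec\dots\prec s_K\}$. If $(\prec,\theta)$ is safe, the scan selects K objects $p_1,\dots,p_K$ with diversity at least θ, and $p_i\preceq s_i$ for all i.*

**Geometric Threshold Scan** In a general metric, an accurate threshold is needed only when $\delta^*$ is close to Δ. Our geometric threshold scan (GTS) therefore orders D by distance to q and uses

$$\theta_j=\tfrac12\big(1-(3/5)^j\big)\Delta,\qquad j=0,\dots,J=\lceil\log_{5/3}(1/\epsilon)\rceil.$$

It returns the best size-K result.

**Theorem 3.2.** *GTS is $(\rho(\lambda)+\epsilon)$-approximate and takes $O(n(\log n+K\log(2/\epsilon)))$ time. Using all thresholds $d(x,y)/2$ with $x,y\in D$ instead gives the ratio $\rho(\lambda)$ in polynomial time.*

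**Shell-First Scan** A threshold slightly above $\delta^*/2$ is unsafe only if some object lies near the midpoint of two optimal objects. In Euclidean space, we can locate such objects without knowing $S^*$. By Jung's theorem, D lies in a ball of radius $\Delta/\sqrt2$. When $\delta^*\approx\Delta$, almost all of $S^*$ lies near the boundary of this ball, whereas midpoints lie deep inside it. We therefore scan the outer shell first. When $\delta^*$ is well below Δ, the term $g^*$ in Lemma 2.1 pays for a smaller threshold.

Precisely, every finite Euclidean set of diameter at most Δ lies in a ball of radius $\Delta/\sqrt2$ (Jung, 1901). An enclosing ball with radius at most $1+\eta$ times the minimum can be found deterministically in $O(nm/\eta^2)$ time (Bădoiu & Clarkson, 2003). We thus obtain a center o with

$$\|x-o\|\le(1+\eta)\Delta/\sqrt2\qquad\text{for all }x\in D.\tag{1}$$

Let $c=(1+\sqrt2)/2$. For a guess δ of $\delta^*$, define

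$$H_\delta=\Big\{x\in D:\|x-o\|\ge\frac{(1-\eta)\delta}{\sqrt2}\Big\},\qquad \theta(\delta)=\sqrt{\frac{\delta^2}{4}+\max\{0,\ c\delta-(1+2\eta)\Delta\}^2}.\tag{2}$$

**Algorithm 1** Shell-First Scan (SFS)

```
Input: database D ⊂ R^m, query q, size K, parameters λ, ε
Compute a center o satisfying Eq. 1
for δ = 0, ηΔ, 2ηΔ, ..., Δ do
    Define ≺_δ: first H_δ, by increasing distance to q,
                then D \ H_δ, by decreasing distance to o
    T_δ ← Scan(≺_δ, θ(δ))
return the set T_δ of size K with the smallest value of f
```

**Branch and Filter** SFS may lose relevance on $1/\eta$ objects, which is negligible once $K\ge\eta^{-2}$. For smaller K, exhaustive search is already polynomial. The following subroutine makes the time linear in n. Put $\gamma=\eta^2$ and $\ell(x,y)=\lfloor\|x-y\|^2/(\gamma\Delta^2)\rfloor$.

**Algorithm 2** Branch and Filter (BF)

```
Record the K nearest neighbors of q;  C_1, ..., C_K ← D
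repeat K²(1/γ + 1)/γ times
    for i = 1, ..., K do
        p_i ← an object of C_i nearest to q
        branch over all (ℓ_1, ..., ℓ_K) ∈ {0, ..., 1/γ}^K
        C_j ← {x ∈ C_j : ℓ(p_i, x) = ℓ_j} for every j
        abandon the branch if some C_j is empty
    if p_1, ..., p_K are distinct then record {p_1, ..., p_K}
return the best set recorded on any branch
```

**Theoretical Analysis** The key geometric fact is that the new order permits the larger threshold.

**Lemma 3.3.** *For every $0\le\delta\le\delta^*$, the pair $(\prec_\delta,\theta(\delta))$ is safe.*

**Lemma 3.4.** *BF is $\big(1+\frac{\lambda}{5(1-\lambda)}+\epsilon\big)$-approximate in $\mathbb R^m$. Its running time is $nm$ times a function of K and ε.*

We run SFS when $K\ge\eta^{-2}$ and BF otherwise.

**Theorem 3.5** (Main theorem). *For every fixed $\epsilon\in(0,1)$, Euclidean DKNNS has a deterministic $(\rho_E(\lambda)+\epsilon)$-approximation running in $O(n(\log n+Km))$ time, where K, m, and λ are part of the input. In particular, it has a $1.269$-approximation within this time.*

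For $K\ge\eta^{-2}$, the time is $O(n(\log n+Km/\epsilon))$, the same bound as for TGS. For smaller K, the factor depending on ε is very large, and we make no claim that BF is practical.

Changing the thresholds of TGS cannot give Theorem 3.5.

**Proposition 3.6.** *At $\lambda=1/2$, any algorithm whose output always contains a nearest neighbor of q has a worst-case Euclidean ratio of at least $2-1/\sqrt2>1.292$. This includes TGS.*

These results are proved in Appendices C.4–C.9.

## 4 INDEX-BASED ALGORITHMS FOR DKNNS

**Graph Index** A directed graph on D is *α-shortcut-reachable*, for $\alpha>1$, if for all distinct $x,z\in D$ some out-neighbor y of x satisfies $d(y,z)\le d(x,z)/\alpha$ (Indyk & Xu, 2023). The case $y=z$ is allowed. This is the assumption used for MTGS.

Let Γ be the maximum out-degree, and let $h=\lceil\log_\alpha(24/\epsilon)\rceil$. Collect the set Y of vertices within h hops of an arbitrary entry vertex. From each $y\in Y$, run a best-first search keyed by the distance to y, and let $E_y$ be the first K vertices expanded. The set $C=\bigcup_{y\in Y}E_y$ does not depend on q or λ, so it is built once. A query scans only C.

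**Theorem 4.1.** *On an α-shortcut-reachable graph, $|C|\le K(\Gamma+1)^h$. Running GTS on C with accuracy $\epsilon/2$ gives a $(\rho(\lambda)+\epsilon)$-approximation for D in $O(|C|(\log|C|+K\log(2/\epsilon)))$ time. On Euclidean data, using Theorem 3.5 in place of GTS gives the ratio $\rho_E(\lambda)+\epsilon$.*

**Euclidean Index** Shortcut-reachable graphs can have large degree in high dimensions. For Euclidean data, we can instead store the answers to polynomially many representative queries, following the projection-and-grid method of Indyk & Motwani (1998).

**Theorem 4.2.** *Fix $\epsilon\in(0,1)$. Given $D\subset\mathbb R^m$, K, and λ, a randomized index with query time $O(m\log n+K)$ can be built in polynomial time. For each fixed query, it returns a $(\rho_E(\lambda)+\epsilon)$-approximation with probability at least $1-1/n$.*

The degree of the polynomial depends on ε. The proofs are in Appendices C.10 and C.11.

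## 5 CONCLUSION

We showed that Euclidean DKNNS is strictly easier to approximate than metric DKNNS for every $\lambda\in(0,1/2]$, unless P = NP. We also determined the metric threshold for every λ and transferred both guarantees to indexes. The exact Euclidean threshold remains open. At $\lambda=1/2$, it lies between $7/6$ and $1.269$.

## A NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $n,\ m,\ \Delta$ | Size, Euclidean dimension, and diameter of D |
| $f^*,\ r^*,\ \delta^*$ | Objective value, average query distance, and diversity of $S^*$ |
| $g^*$ | $\Delta-\delta^*$ |
| $\eta,\ c$ | $1/\lceil3/\epsilon\rceil$ and $(1+\sqrt2)/2$ |
| $\rho(\lambda),\ \rho_E(\lambda)$ | Metric and Euclidean ratios |
| $H_\delta,\ \prec_\delta,\ \theta(\delta)$ | Shell, order, and threshold for the guess δ |

## B EXTENDED RELATED WORK

### B.1 Diversity-Aware Similarity Search

LotusFilter (Matsui, 2025) applies a nearest-first threshold scan to retrieved candidates and evaluates a squared-distance analogue of f. It guarantees a separation but no ratio for the objective. Chen et al. (2026) reduce the dependence on K in the query times of Abbar et al. (2013) and Anand et al. (2025), for color constraints and bicriteria formulations. We know of no earlier ratio below $4/3$ for Euclidean DKNNS at $\lambda=1/2$ with unrestricted K and m.

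### B.2 Diversity Maximization

Metric max-min dispersion has approximation threshold 2 (Ravi et al., 1994). GIST (Fahrbach et al., 2024) uses threshold-greedy selection to maximize utility plus diversity and obtains a tight ratio of $2/3$ for linear utilities. Lemma 3.1 and Theorem 3.2 refine the argument shared by GIST and TGS.

### B.3 Geometric Techniques

Selecting an extreme point to limit its conflicts is a known technique for unit disk graphs (Marathe et al., 1995). Jung's theorem is also used in Euclidean diameter clustering (see Fleischmann et al., 2023). SFS combines these ideas so that an entire shell is safe and can be ordered by relevance. BF is in the style of the guessing algorithms of Bădoiu et al. (2002). The set C in Section 4 follows the net-with-delegates coresets of Ceccarello et al. (2017), and we extract it from the graph by local searches.

## C MISSING PROOFS

We use the following identity repeatedly. For $u_1,\dots,u_M\in\mathbb R^m$ with centroid $\bar u$, and any $z\in\mathbb R^m$,

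$$\frac1M\sum_k\|u_k-z\|^2=\|\bar u-z\|^2+\frac1{M^2}\sum_{k<l}\|u_k-u_l\|^2.\tag{3}$$

### C.1 Proof of Lemma 2.1

By definition, $f^*=(1-\lambda)(r^*+\delta^*)+g^*$.

(a) Averaging $d(q,x)+d(q,y)\ge\delta^*$ over the pairs of $S^*$ gives $r^*\ge\delta^*/2$, as in Anonymous (2027). This proves the first inequality. The second follows from $\lambda\le1/2$ and $\delta^*+g^*=\Delta$.

(b) Suppose the ball contains $M\ge1$ optimal objects. Eq. 3, applied at its center, gives $1-1/M\le(1-\eta)^2\le1-\eta$. Hence $M\le1/\eta$.

Now center the ball at q. If $K\ge\eta^{-2}$, it contains at most $\eta K$ optimal objects. Therefore $r^*\ge(1-\eta)^2\delta^*/\sqrt2\ge\delta^*/\sqrt2-2\eta\Delta$, and the bound follows. ∎

### C.2 Proof of Theorem 2.2

Take a CLIQUE instance $(G,K)$ with $K\ge2$ and at least one edge. Place adjacent vertices at distance 2, other distinct vertices at distance 1, and q at distance 1 from every vertex. All nonzero distances lie in $\{1,2\}$, so this is a metric, and $\Delta=2$.

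A K-clique has value $3(1-\lambda)$. Every other size-K set has value $3(1-\lambda)+\lambda$. An algorithm with a ratio below $\rho(\lambda)$ thus finds a K-clique whenever one exists. ∎

### C.3 Proof of Theorem 2.3

It is NP-hard to decide whether a graph $G_0$ of maximum degree 3 has an independent set of size $k_0$ (Garey et al., 1976). We may assume that $G_0$ has an edge. Form G by replacing each edge with a path that has two new internal vertices. This raises the independence number by exactly $|E(G_0)|$ (Poljak, 1974). Put $k=k_0+|E(G_0)|$.

For each vertex v of G, define

$$y_v=a_ve_v+4\sum_{u\sim v}e_u,$$

where the $e_v$ are orthonormal, $a_v=7$ for original vertices, and $a_v=8$ for new vertices. For an original vertex, also add $3-\deg(v)$ private coordinates of value 4. Then $\|y_v\|^2$ is 97 for original vertices and 96 for new vertices.

The graph G has no cycles of length 3 or 4, so the distances are as follows.

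- Adjacent vertices have inner product $4(a_u+a_v)$. Their squared distance is 73 if one is original and 64 otherwise.
- Nonadjacent vertices have inner product 0 or 16. Their squared distance lies in $[160,194]$, and it equals 194 for two original vertices.

Add $L=\lceil100/\lambda\rceil k$ padding vectors, each with two private coordinates of values 4 and 8. A padding vector has squared norm 80. Its squared distance is 160 to any other padding vector, and 176 or 177 to any $y_v$. Let D consist of all these vectors, and set $q=0$ and $K=k+L$. Then $\Delta=\sqrt{194}$ and $\tau:=k/K\le\lambda/100$. The construction has polynomial size.

Suppose G has an independent set of size k. Take its vectors together with all padding vectors. Since $\sqrt{97}-\sqrt{80}<1$,

$$f^*\le F:=(1-\lambda)(\sqrt{80}+\tau)-\lambda\sqrt{160}+\sqrt{194}.$$

Suppose G has no such set. Every size-K set contains at least k vectors $y_v$, and thus an adjacent pair. Hence

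$$f^*\ge(1-\lambda)\sqrt{80}-\lambda\sqrt{73}+\sqrt{194}\ge F+\lambda(\sqrt{160}-\sqrt{73})-\tau\ge F+4.09\lambda.$$

Finally, $1\le2(1-\lambda)$ gives

$$F=(1-\lambda)(\sqrt{80}+\sqrt{160}+\tau)+(\sqrt{194}-\sqrt{160})\le24.17\,(1-\lambda).$$

Since $4.09/24.17>1/6$, the stated approximation distinguishes the two cases. ∎

### C.4 Proof of Lemma 3.1

When p is selected, every remaining object u satisfies $u\succeq p$. By safety, the selection removes at most one optimal object. Before the i-th selection, for $i\le K$, one of $s_1,\dots,s_i$ therefore remains. So $p_i$ exists and $p_i\preceq s_i$. The removal rule gives the diversity bound. ∎

### C.5 Proof of Theorem 3.2

By the triangle inequality, any $\theta\le\delta^*/2$ is safe in every order. For the order by distance to q, Lemma 3.1 then gives a size-K set T with

$$f(T)\le f^*+\lambda(\delta^*-\theta).\tag{4}$$

Lemma 2.1(a) also gives

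$$\frac{\delta^*}2+\frac{g^*}3\le\frac{f^*}{3(1-\lambda)}.\tag{5}$$

Taking $\theta=\delta^*/2$ proves the claim for the ratio $\rho(\lambda)$.

For GTS, let $g_j=(3/5)^j\Delta$, and choose the largest $j\le J$ with $g_j\ge g^*$. It exists because $g_0=\Delta$, and it satisfies $\theta_j\le\delta^*/2$. If $j<J$, then $g_j<5g^*/3$. If $j=J$, then $g_j\le\epsilon\Delta$. In both cases,

$$\delta^*-\theta_j=\frac{\delta^*}2+\frac{g_j-g^*}2\le\frac{\delta^*}2+\frac{g^*}3+\frac{\epsilon\Delta}2.$$

Eqs. 4 and 5 yield $f(T)\le\rho(\lambda)f^*+\epsilon\Delta/4\le(\rho(\lambda)+\epsilon)f^*$.

GTS sorts once. Each of its $J+1$ scans, including the evaluation of f, takes $O(nK)$ time. ∎

### C.6 Proof of Lemma 3.3

If $\delta=0$, then $\theta(\delta)=0$ and the claim is immediate. Let $\delta>0$, so that $\theta(\delta)>0$, and translate o to the origin. Fix $p\in D$ and distinct $u,v\in S^*$ with $u,v\succeq_\delta p$. We must show that u or v is at distance at least $\theta(\delta)$ from p.

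Let $w=(u+v)/2$. Since $\|u-v\|\ge\delta$, Eq. 3 gives

$$\max\{\|p-u\|,\|p-v\|\}^2\ge\|p-w\|^2+\delta^2/4,\tag{6}$$

$$\|w\|^2\le\max\{\|u\|,\|v\|\}^2-\delta^2/4.\tag{7}$$

By Eqs. 2 and 6, it suffices to prove that $\|p\|-\|w\|\ge c\delta-(1+2\eta)\Delta$.

*Case 1: $p\in H_\delta$.* Write $\bar\Delta=(1+\eta)\Delta$. Eqs. 1 and 7 give

$$\|w\|^2\le\frac{\bar\Delta^2}2-\frac{\delta^2}4=\Big(\bar\Delta-\frac\delta2\Big)^2-\frac{(\bar\Delta-\delta)^2}2.$$

Thus $\|w\|\le\bar\Delta-\delta/2$. Also, $\|p\|\ge\delta/\sqrt2-\eta\Delta$. Subtracting proves the claim.

*Case 2: $p\notin H_\delta$.* The order ensures that $\|u\|,\|v\|\le\|p\|\le\delta/\sqrt2$. By Eq. 7, $\|p\|^2-\|w\|^2\ge\delta^2/4$ and $\|w\|\le\delta/2$. Since $c(c-1)=1/4$,

$$\|p\|-\|w\|=\frac{\|p\|^2-\|w\|^2}{\|p\|+\|w\|}\ge\frac{\delta^2/4}{c\delta}=(c-1)\delta\ge c\delta-\Delta.\qquad∎$$

### C.7 Proof of Lemma 3.4

The size of the branching tree depends only on K and ε, and each node takes $O(Knm)$ time. This proves the time bound.

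Scale so that $\Delta=1$, and write $S^*=\{s_1,\dots,s_K\}$. Follow the branch that always chooses $\ell_j=\ell(p_i,s_j)$ for all j. On this branch, $s_j\in C_j$ at all times. Hence $d(q,p_j)\le d(q,s_j)$ in every round. Let θ be the maximum of $\min_{i<j}\|p_i-p_j\|$ over the rounds of this branch. We bound θ from below.

In each round, choose $i<j$ with $\|p_i-p_j\|\le\theta$, and label the round by $(i,j,\ell(p_i,s_i))$. There are at most $K^2(1/\gamma+1)$ labels, so some $M=1/\gamma$ rounds share a label $(i,j,b)$. Let $u_1,\dots,u_M$ be the objects $p_i$ of these rounds, in chronological order, and put $a=\gamma b\le1$. Three bounds hold.

- $\|u_k-s_i\|^2\le a+\gamma$, by the label.
- $\|u_k-u_l\|^2\ge a$ for $k<l$, because $u_l$ passed the filter that $u_k$ imposed on $C_i$.
- $\|u_k-s_j\|^2\le\theta^2+\gamma$. Indeed, the object $p_j$ of the same round was selected after $u_k$, so $\ell(u_k,p_j)=\ell(u_k,s_j)$.

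The last term of Eq. 3 is therefore some $V\ge\frac{M-1}{2M}a\ge(a-\gamma)/2$. Applying Eq. 3 at $s_i$ and at $s_j$ gives

$$\frac{(\delta^*)^2}{2}\le\|s_i-\bar u\|^2+\|s_j-\bar u\|^2\le a+\theta^2+2\gamma-2V\le\theta^2+3\gamma.$$

Thus $\theta\ge\delta^*/\sqrt2-\sqrt3\,\eta$.

Some recorded set T has $\mathrm{dist}(q,T)\le r^*$ and $\mathrm{div}(T)\ge\theta$. If $\theta>0$, take the maximizing round. If $\theta=0$, take the K nearest neighbors. By Lemma 2.1(a),

$$f(T)\le f^*+\lambda\Big(1-\frac1{\sqrt2}\Big)\delta^*+\eta\le\Big(1+\frac{2-\sqrt2}{3}\cdot\frac{\lambda}{1-\lambda}+\frac{4\eta}3\Big)f^*.$$

The lemma follows from $(2-\sqrt2)/3<1/5$ and $\eta\le\epsilon/3$. ∎

### C.8 Proof of Theorem 3.5

If $K<\eta^{-2}$, Lemma 3.4 proves the theorem, because $1/5<\kappa_\lambda$ and K is bounded in terms of ε.

Assume that $K\ge\eta^{-2}$. Let δ be the largest guess of SFS with $\delta\le\delta^*$, so that $\delta\ge\delta^*-\eta\Delta$. By Lemmas 3.1 and 3.3, the set $T=T_\delta$ has K objects, diversity at least $\theta(\delta)$, and $p_i\preceq_\delta s_i$ for all i.

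*Relevance.* If $s_i\in H_\delta$, then $p_i\in H_\delta$ and $d(q,p_i)\le d(q,s_i)$. By Lemma 2.1(b), at most $1/\eta\le\eta K$ indices have $s_i\notin H_\delta$. For these, $d(q,p_i)\le d(q,s_i)+\Delta$. Hence

$$\mathrm{dist}(q,T)\le r^*+\eta\Delta.\tag{8}$$

*Diversity.* For $0\le\sigma\le0.4$, the Cauchy–Schwarz inequality applied to Eq. 2 gives

$$\theta(\delta)\ge\sqrt{1-\sigma^2}\,\frac\delta2+\sigma\big(c\delta-(1+2\eta)\Delta\big).$$

Substitute $\delta\ge\delta^*-\eta\Delta$, and use $1/2+\sigma(c+2)\le2$ and $\Delta=\delta^*+g^*$. This yields

$$\delta^*-\theta(\delta)\le A_\sigma\delta^*+\sigma g^*+2\eta\Delta,\qquad A_\sigma:=1-\tfrac12\sqrt{1-\sigma^2}-\sigma(c-1).\tag{9}$$

We choose σ so that

$$A_\sigma\le\kappa_\lambda(1+1/\sqrt2)\qquad\text{and}\qquad\sigma\le\kappa_\lambda/(1-\lambda).\tag{10}$$

- For $\lambda\ge0.3$, let $t=\sqrt{1/4+(c-1)^2}=\sqrt{1-1/\sqrt2}$ and $\sigma=(c-1)/t$. Then $\sqrt{1-\sigma^2}=1/(2t)$, so $A_\sigma=1-t=\kappa(1+1/\sqrt2)$. Moreover, $\sigma<0.383<\kappa/0.7$.
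- For $\lambda<0.3$, let $\sigma=3/11$. Then $A_\sigma<0.463<\frac3{11}(1+1/\sqrt2)$, and the second condition is immediate.

Eqs. 9 and 10, together with Lemma 2.1(b), give

$$\delta^*-\mathrm{div}(T)\le\frac{\kappa_\lambda}{1-\lambda}(f^*+2\eta\Delta)+2\eta\Delta.\tag{11}$$

*Objective.* Combining Eqs. 8 and 11 and using $\lambda/(1-\lambda)\le1$, we get

$$f(T)\le\rho_E(\lambda)f^*+(1+\lambda+2\kappa_\lambda)\eta\Delta\le\rho_E(\lambda)f^*+\tfrac94\eta\Delta\le(\rho_E(\lambda)+3\eta)f^*.$$

Since $3\eta\le\epsilon$, the ratio follows. Taking $\epsilon=10^{-4}$ gives $1.269$.

*Time.* Computing o takes $O(nm/\eta^2)=O(nKm)$ time. We sort D once by distance to q and once by distance to o. Each order $\prec_\delta$ is extracted from these two lists in $O(n)$ time. Each of the $O(1/\epsilon)$ scans takes $O(nKm)$ time. ∎

### C.9 Proof of Proposition 3.6

Let D consist of the K vertices of a regular simplex with unit edges, together with the midpoint p of one edge. Let q be the centroid of the vertices. Then $\Delta=1$, and p is the unique nearest neighbor of q.

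A size-K set containing p also contains an endpoint of that edge, so its diversity is $1/2$. The set of all vertices has diversity 1. As $K\to\infty$, the average query distance of either set tends to $1/\sqrt2$. The ratio of their values therefore tends to

$$\frac{1/\sqrt2-1/2+2}{1/\sqrt2-1+2}=2-\frac1{\sqrt2}.\qquad∎$$

### C.10 Proof of Theorem 4.1

Following shortcuts toward a vertex z divides the distance to z by at least α at each step. Since D is finite, the graph is strongly connected, and so $|E_y|=K$. Also, $|Y|\le(\Gamma+1)^h$, which bounds $|C|$. With $r=\epsilon\Delta/24$, every $z\in D$ is within $\Delta/\alpha^h\le r$ of some $y\in Y$.

Suppose that $z\notin C$, and take such a y. The shortcut path from y to z stays within r of z, and hence within $2r$ of y. The search from y does not expand z in its first K steps. At each of these steps, the first unexpanded vertex of the path is in the queue, with key at most $2r$. Thus all of $E_y$ lies within $2r$ of y, and within $3r$ of z.

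Keep the objects of $S^*\cap C$. Replace each other $z\in S^*$, in turn, by an unused object of its set $E_y$. One is available because $|E_y|=K$. Each object moves by at most $3r$, so the resulting size-K set $S'\subseteq C$ satisfies

$$f(S')\le f^*+3(1-\lambda)r+6\lambda r\le f^*+\tfrac92r\le(1+\epsilon/4)f^*.$$

Apply Theorem 3.2 to C, keeping the diameter Δ of D in the objective. The overall ratio is at most $(\rho(\lambda)+\epsilon/2)(1+\epsilon/4)\le\rho(\lambda)+\epsilon$. The same calculation applies to Theorem 3.5. ∎

### C.11 Proof of Theorem 4.2

Put $\beta=\epsilon/32$ and fix $x_0\in D$.

*Far queries.* If $\|q-x_0\|>\Delta/\beta$, return any size-K set S. Here $f^*\ge\Delta/(2\beta)$ and $f(S)\le f^*+\Delta$, so the ratio is at most $1+2\beta$.

*The table.* By the Johnson–Lindenstrauss lemma, there is an efficiently samplable random linear map $\Pi:\mathbb R^m\to\mathbb R^k$, with $k=O(\beta^{-4}\log n)$, that preserves the lengths of any n fixed vectors within a factor $1\pm\beta^2$ with probability at least $1-1/n$.

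Take the grid of side $\beta\Delta/\sqrt k$ in $\mathbb R^k$. By a volume bound, it has $(O(\beta^{-2}))^k=\mathrm{poly}(n)$ points within $3\Delta/\beta$ of $\Pi x_0$. The algorithm of Theorem 3.5 accesses q only through the numbers $d(q,x)$. For each of these grid points z, run it on D with accuracy $\epsilon/2$, replacing $d(q,x)$ by $\|z-\Pi x\|$. Store the outputs in a trie keyed by grid coordinates.

*Near queries.* If $\|q-x_0\|\le\Delta/\beta$, round $\Pi q$ to the nearest grid point z and return the stored set, or any size-K set if there is none. This takes $O(m\log n+K)$ time.

Suppose that Π preserves the lengths of all vectors $q-x$ with $x\in D$. Then z is in the table, and

$$\big|\,\|z-\Pi x\|-d(q,x)\,\big|\le\beta\Delta+\beta^2(1/\beta+1)\Delta\le3\beta\Delta\qquad\text{for all }x\in D.$$

Repeat Appendices C.7 and C.8 with $S^*$ optimal for the true query. The diversity bounds and Lemma 2.1 are unaffected. Each inequality $d(q,p_i)\le d(q,s_i)$ acquires an additive error of at most $6\beta\Delta$. Choosing among the candidates by the perturbed objective loses at most another $6\beta\Delta$. The total additional loss is $12\beta\Delta\le16\beta f^*=\epsilon f^*/2$, which proves the ratio $\rho_E(\lambda)+\epsilon$. ∎
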